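# On the Limit of the Mirroring Trick in Stochastic Gradient MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

The mirroring trick keeps stochastic gradient Langevin dynamics (SGLD) inside a domain by reflecting every iterate that leaves it. Its inaccuracy under sparse priors has been regarded as a discretization error, which a smaller stepsize would reduce. We prove that this error survives as the stepsize vanishes, and we identify the limit. On a box of any dimension with beta-type boundary behavior, mirrored SGLD converges in total variation to a distribution that equals the target if and only if every shape parameter is at least one. Below this threshold the limiting diffusion jumps off the boundary, and its stationary marginals are finite where those of the target have poles. The cause is that the gradient step near a pole is Boole's measure-preserving transformation. On unbounded domains the same mechanism sends the sampler to infinity, both for gamma targets and for ordinary SGLD with common shrinkage priors. On the box, clipping the singular part of the gradient restores consistency for all shape parameters.

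## 1 Introduction

Many Bayesian models have parameters confined to an interval or a half-line, with priors that concentrate at the boundary to express sparsity. Let $\pi_\theta\propto e^{-U}$ be such a posterior. The simplest way to apply SGLD (Welling and Teh, 2011) to it is the mirroring trick
$$
\theta_{n+1}=F\big(\theta_n-\epsilon_n\widehat\nabla U(\theta_n)+\sqrt{2\epsilon_n}\,\eta_n\big),\qquad \eta_n\sim\mathcal N(0,I). \tag{1}
$$
Here $\widehat\nabla U$ is a stochastic gradient, and $F$ reflects each coordinate until it is back in its domain. Thus $F(x)=|x|$ for $\mathbb R_+$ and $F(x)=\operatorname{dist}(x,2\mathbb Z)$ for $[0,1]$.

No rejection step corrects (1). Its use rests on the expectation that the error vanishes with the stepsize, as it does for regular targets on $\mathbb R^d$ (Teh et al., 2016). Yokoi et al. (2019) observed that (1) is inaccurate for beta and gamma targets concentrated at the boundary. They pointed out that it had no guarantee, and concluded that accuracy requires a very small stepsize.

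We determine what (1) converges to. If the target behaves like $x^{\alpha-1}$ at distance $x$ from a boundary, there are three cases.

- On a box with $\alpha\ge1$ at every face, the method is consistent, although $\nabla U$ may be unbounded (Section 4).
- On a box with $\alpha<1$ at some face, it converges to a different distribution (Sections 3 and 4).
- On a half-line with $\alpha<1$ and an otherwise bounded gradient, all of its mass escapes to infinity (Section 6).

For example, take $\pi_\theta(x)\propto\sin(\pi x)^{\alpha-1}$ on $[0,1]$ with exact gradients. For every $\alpha\in(0,1)$ and every schedule with $\sum\epsilon_n=\infty$, the iterates converge to the *uniform* distribution.

Existing guarantees for reflection (Bossy et al., 2004; Leimkuhler et al., 2023) and projection (Bubeck et al., 2018; Lamperski, 2021; Ni et al., 2026) assume a drift that is bounded up to the boundary. This is the case $\alpha=1$. Baker et al. (2018) studied the boundary bias of the Riemannian sampler of Patterson and Teh (2013). That sampler also uses mirroring, but its preconditioner cancels the singular drift, so our negative results do not apply to it. The classical divergence results for Euler schemes (Roberts and Tweedie, 1996; Hutzenthaler et al., 2011) concern superlinear growth at infinity.

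Diffusions that jump from a boundary go back to Feller (1952). The closest limit theorems are those of Yano (2008) and Iksanov et al. (2021), who obtain such limits in one dimension when a heavy-tailed jump law is prescribed at the origin. In (1) no jumps are prescribed: the discretization creates them.

**Contribution.**

- We identify the small-stepsize limit of mirrored SGLD on a box, in any dimension and without convexity. We prove that $\alpha=1$ is the exact threshold for consistency (Theorems 2 and 3).
- We give an explicit obstruction valid for every stepsize schedule (Theorem 1), and prove escape to infinity on unbounded domains (Theorem 5).
- We show that clipping removes the inconsistency on the box (Theorem 4).

## 2 Review: SGLD with the mirroring trick

Sections 2–5 concern the box $[0,1]^d$. Superscripts denote coordinates.

**Assumption 1 (target).** For some $\alpha_{i0},\alpha_{i1}>0$ and $V_0\in C^1([0,1]^d)$,
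$$
\pi_\theta(\theta)\propto e^{-V_0(\theta)}\prod_{i=1}^d(\theta^i)^{\alpha_{i0}-1}(1-\theta^i)^{\alpha_{i1}-1}.
$$

Put $\beta_{is}=1-\alpha_{is}$. We call $s\in\{0,1\}$ a *pole* of coordinate $i$ if $\beta_{is}>0$. We split the potential as
$$
U(\theta)=\sum_i u_i(\theta^i)+V(\theta),\qquad u_i(x)=\beta_{i0}\log\Big|\sin\frac{\pi x}2\Big|+\beta_{i1}\log\Big|\cos\frac{\pi x}2\Big|.
$$
Then $V\in C^1([0,1]^d)$ and
$$
u_i'=\beta_{i0}k_0+\beta_{i1}k_1,\qquad k_0(x)=\frac\pi2\cot\frac{\pi x}2,\qquad k_1(x)=-\frac\pi2\tan\frac{\pi x}2 .
$$

Write $\widehat\nabla U(\theta_n)=\nabla U(\theta_n)+\delta_n$, and let $\mathcal F_n$ be the history up to $\theta_n$. The noise $\eta_n$ is independent of $(\mathcal F_n,\delta_n)$. The chain starts in the open box, and so almost surely stays there.

**Assumption 2 (gradient error).** There are $l>2$ and $C<\infty$ with $\mathbb E[\delta_n\mid\mathcal F_n]=0$ and $\mathbb E[|\delta_n|^l\mid\mathcal F_n]\le C$ for all $n$.

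**Definition 1 (mesh).** A *schedule* is a positive sequence $(\epsilon_n)$ with $t_n=\sum_{k<n}\epsilon_k\to\infty$. Its *mesh* is
$$\Delta=\sup_n\big(\epsilon_n+|\epsilon_{n+1}/\epsilon_n-1|\big).$$
It is *vanishing* if $\epsilon_n\to0$ and $\epsilon_{n+1}/\epsilon_n\to1$.

A constant stepsize $\epsilon$ has mesh $\epsilon$. The usual schedules $\epsilon_n=a(b+n)^{-\gamma}$ with $0<\gamma\le1$ are vanishing.

## 3 Boole's transformation

Near a pole, the gradient step is approximately $x\mapsto x-\epsilon\beta/x$. One expects this step to accumulate mass at the pole. However, Boole (1857) showed that the map preserves Lebesgue measure. We use its periodic version, which is also classical (see Glasser, 1983).

**Lemma 1 (measure preservation).** If $\beta_{i0},\beta_{i1}\ge0$, then for every $\epsilon>0$ the map $\tau_\epsilon(x)=x-\epsilon u_i'(x)$ preserves the uniform distribution on $\mathbb R/2\mathbb Z$.

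The singular part of the gradient therefore cannot concentrate the samples.

**Theorem 1 (bias at every stepsize).** Under Assumption 1, let $I$ be a set of coordinates with $\alpha_{i0},\alpha_{i1}\le1$. Suppose that $|(\nabla V(\theta_n)+\delta_n)^I|\le M$ almost surely, and let $\rho_n$ be the density of $\theta_n^I$. For every schedule and every $p>1$,
$$
\limsup_{n\to\infty}\|\rho_n\|_{L^p}\le\exp\Big(\frac{(p-1)M^2}{2\pi^2}\Big).
$$
Consequently, for every Borel set $E\subset[0,1]^I$,
$$
\limsup_{n\to\infty}\mathbb P(\theta_n^I\in E)\le\exp\Big[-\Big(\sqrt{\log(1/|E|)}-\frac{M}{\sqrt2\,\pi}\Big)_+^2\Big]. \tag{2}
$$

All proofs are in Appendix B.

Take $I=\{i\}$ and $E=[0,a)$, where $0$ is a pole. As $a\to0$, the right side of (2) is $a^{1-o(1)}$, whereas the target probability is of order $a^{\alpha_{i0}}$. Hence the asymptotic bias has a positive lower bound that does not depend on the schedule. The case $M=0$, $p=2$ gives $\|\rho_n-1\|_{L^2}\to0$, which is the example in the introduction.

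## 4 Small-stepsize limit

A heuristic explains the threshold. Suppose the chain is within $\sqrt\epsilon$ of a face with $\alpha<2$ and $\alpha\ne1$. It diffuses to distance of order one before returning with probability about $\epsilon^{(2-\alpha)/2}$. With probability about $\epsilon^{1/2}$ it instead lands within $O(\epsilon)$ of the face, and the next gradient step throws it a distance of order one. The second route dominates exactly when $\alpha<1$.

To describe the limit, fix a coordinate and drop the index $i$. Let $J$ be its set of poles, and put
$$w=e^{-u},\qquad Af=f''-u'f'=(wf')'/w .$$
Let $\mathcal D$ consist of those $f\in C^1[0,1]\cap C^2(0,1)$ for which $Af$ extends continuously to $[0,1]$ and
$$
\lim_{x\to s}w(x)f'(x)=0\quad(s\in\{0,1\}\setminus J),\qquad\quad \int_0^1k_sf'\,dx=0\quad(s\in J). \tag{3}
$$
The first condition is ordinary reflection. At $s=0$, the second is equivalent to
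$$
\int_0^1\frac{f(y)-f(0)}{\sin^2(\pi y/2)}\,dy=0 .
$$
This is Feller's condition for a process that leaves $0$ by jumps, with intensity proportional to $dy/\sin^2(\pi y/2)$.

**Lemma 2 (generator).** The operator $(A,\mathcal D)$ generates a conservative Feller semigroup on $C[0,1]$, with core $\mathcal D_1=\{f\in\mathcal D:Af\in C^1[0,1]\}$. The same holds when $J$ is replaced by $\emptyset$.

Let $\mathbb P^0_x$ be the law of the process $X$ started at $x\in[0,1]^d$ whose coordinates are independent and have these generators. By Lemma 5 in the appendix, $X$ determines a Brownian motion $W$ such that $dX^i=-u_i'(X^i)dt+\sqrt2\,dW^i$ while $X^i\in(0,1)$.

**Definition 2 (limit process).** The law $\mathbb P_x$ has the following density with respect to $\mathbb P^0_x$ on $[0,t]$:
$$
Z_t=\exp\Big(-\frac1{\sqrt2}\int_0^t\nabla V(X)\cdot dW-\frac14\int_0^t|\nabla V(X)|^2\,ds\Big).
$$

Since $Z$ is multiplicative, $X$ is Markov under $\mathbb P_x$. In the open box it follows the Langevin equation with drift $-\nabla U$.

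### 4.1 Stationary distribution

**Theorem 2 (stationary distribution).** Under Assumption 1, the limit process has a unique stationary distribution $\mu$, and $\sup_x\mathrm{TV}(\mathbb P_x(X_t\in\cdot),\mu)\le Ce^{-ct}$ for some $C,c>0$.

1. If all $\alpha_{is}\ge1$, then $\mu=\pi_\theta$.
2. If $\alpha_{is}<1$, then the $i$th marginal density of $\mu$ has a finite positive limit at $s$. In particular, $\mu\ne\pi_\theta$.
3. If $d=1$ and $s$ is a pole, then $\mu$ has density
$$
\rho(x)=\pi_\theta(x)\int_s^x\frac{c_0k_0(y)+c_1k_1(y)}{\pi_\theta(y)}\,dy. \tag{4}
$$
If $1-s$ is not a pole, then $c_{1-s}=0$. Otherwise $c_0/c_1$ is fixed by $\int_0^1(c_0k_0+c_1k_1)/\pi_\theta=0$. The remaining constant normalizes $\rho$.

### 4.2 Convergence

**Theorem 3 (convergence of mirrored SGLD).** Let Assumptions 1 and 2 hold.

1. Fix $\theta_0=x\in(0,1)^d$ and put $\widetilde\theta(t)=\theta_{n+1}$ for $t_n\le t<t_{n+1}$. As $\Delta\to0$, the law of $\widetilde\theta$ converges weakly to $\mathbb P_x$ in the Skorokhod topology.
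2. For every $\gamma>0$ there are $\Delta_0,T>0$ such that, for every initial distribution,
$$
\mathrm{TV}(\operatorname{law}\theta_n,\mu)\le\gamma\qquad\text{whenever }\Delta\le\Delta_0\text{ and }t_n\ge T .
$$

In particular, $\operatorname{law}\theta_n\to\mu$ in total variation for every vanishing schedule. Thus **mirrored SGLD is consistent if and only if $\alpha_{is}\ge1$ for all $i$ and $s$.**

The limit does not depend on the schedule or on the gradient noise. Larger minibatches therefore do not remove the bias.

## 5 Clipping

Truncating the drift is a familiar remedy for instability at infinity (Roberts and Tweedie, 1996). It also removes the jumps found above. Let $[z]_h$ be the projection of $z$ onto $[-h,h]$, and consider
$$
\theta^i_{n+1}=F\Big(\theta_n^i-\big[\epsilon_nu_i'(\theta_n^i)\big]_{\sqrt{\epsilon_n}}-\epsilon_n\big(\partial_iV(\theta_n)+\delta_n^i\big)+\sqrt{2\epsilon_n}\,\eta_n^i\Big). \tag{5}
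$$

**Theorem 4 (consistency of clipping).** Under Assumptions 1 and 2, Theorem 3 holds for (5), with $J=\emptyset$ in every coordinate and with $\mu=\pi_\theta$. This is true for all $\alpha_{is}>0$.

## 6 Unbounded domains

On an unbounded domain, long jumps are no longer folded back. Let $\theta_n$ now denote one coordinate of the sampler, with $\theta_0\neq0$ and
$$
\theta_{n+1}=\theta_n-\epsilon_n\Big(\frac{1-\alpha}{\theta_n}+B_n\Big)+\sqrt{2\epsilon_n}\,\eta_n . \tag{6}
$$
For mirroring on $\mathbb R_+$, take the absolute value of the right side. The remainder $B_n$ may depend on the minibatch and on all other coordinates. As before, $\eta_n$ is independent of $(\mathcal F_n,B_n)$.

**Theorem 5 (escape to infinity).** Suppose $|B_n|\le M(1+|\theta_n|^{\kappa-1})$ almost surely, for some $M>0$ and $\kappa\in(0,1]$. Assume either that

- (a) $\alpha\ne1$ and the stepsize is any constant, or
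- (b) $0<\alpha<1$ and the schedule is vanishing.

Then, with or without mirroring, for every $b<\infty$,
$$
\frac1{t_N}\sum_{n<N}\epsilon_n\,\mathbb P(|\theta_n|\le b)\longrightarrow0 .
$$
In particular, the sampler has no stationary distribution in case (a).

## 7 Examples

**Beta distribution.** For $\mathrm{Beta}(\alpha,\alpha)$ with $\alpha<1$ and exact gradients, Theorem 1 holds with $M=1$, because $0\le1/x-k_0(x)\le1$ on $(0,1)$. For $\alpha=0.01$, the target puts about $87\%$ of its mass within $10^{-6}$ of the endpoints. By (2), the sampler asymptotically puts less than $10^{-5}$ there, whatever the schedule. For $\alpha=1/2$, formula (4) replaces the arcsine density by the bounded density
$$
\rho(x)\propto\frac1{\sqrt{x(1-x)}}\int_0^x\sqrt{y(1-y)}\,\cot(\pi y)\,dy .
$$

**Bayesian binary neural network.** Yokoi et al. (2019) place translated beta priors on bounded weights. The minibatch likelihood gradients are bounded, and the proof of Theorem 1 uses nothing else about them. Mirroring is therefore inconsistent for this model, under every schedule, when both shape parameters are below one.

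**Gamma distribution and shrinkage priors.** A gamma target has constant $B_n$. Its mirrored chain thus has no stationary distribution at any constant stepsize unless $\alpha=1$, even in the log-concave range $\alpha>1$.

Theorem 5 also covers unconstrained logistic regression with either of two marginal priors, where $K_\nu$ is the modified Bessel function:

- the normal–gamma prior $|x|^{-\nu}K_\nu(|x|)$ with $0<\nu<1/2$ (Griffin and Brown, 2010), for which $\alpha=1-2\nu$;
- the Dirichlet–Laplace prior $|x|^{-\nu/2}K_\nu(\sqrt{2|x|})$ with $0<\nu<1$ (Bhattacharya et al., 2015), for which $\alpha=1-\nu$.

In both cases the hypothesis holds with $\kappa=1-\alpha$, because $-\frac{d}{dz}\log(z^{-\nu}K_\nu)=2\nu/z+K_{1-\nu}/K_\nu$.

## 8 Conclusion

On a box, the mirroring trick is a consistent stochastic gradient sampler exactly when the beta-type target has no pole. At a pole, the discretization replaces reflection by a nonlocal boundary condition, and this removes the sparsity that the prior was meant to express. Clipping restores the intended limit. Theorems 3 and 4 are qualitative, and we have not determined their rates in the stepsize or the dimension.

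## A Known results

Besides standard stochastic calculus, we use two results.

**Fact 1 (hypercontractivity; Weissler, 1980, and tensorization).** On $(\mathbb R/2\mathbb Z)^m$ with the uniform probability measure, let $G_tf(z)=\mathbb Ef(z+\sqrt{2t}\,\eta)$. If $\tilde q>1$ and $q-1=e^{2\pi^2t}(\tilde q-1)$, then $\|G_tf\|_q\le\|f\|_{\tilde q}$.

**Fact 2 (martingale criterion; Ethier and Kurtz, 1986, Theorems 3.9.1, 3.9.4, 4.4.1 and 4.8.10).** Let $A$ generate a conservative Feller semigroup on a compact metric space. Let $X^m$ be adapted càdlàg processes with $X^m_0\to x$. Suppose that, for every $f$ in a core, $f(X^m_t)-\int_0^tAf(X^m_s)ds$ differs from a martingale by a process whose supremum on each $[0,T]$ tends to zero in $L^1$. Then $X^m$ converges in law, in the Skorokhod topology, to the Feller process started at $x$.

## B Proof

### B.1 Proof of Lemma 1 and Theorem 1

The functions $-k_0$ and $-k_1$ have positive imaginary part in the upper half-plane. For an integer $m\ge1$, the function $e^{\mathrm i\pi m\tau_\epsilon(z)}$ is therefore analytic there, $2$-periodic, and bounded by $e^{-\pi m\operatorname{Im}z}$. Its integral over a horizontal period does not depend on the height, so it is zero. Dominated convergence extends this to the real line. All nonconstant Fourier coefficients of the image measure thus vanish, which proves Lemma 1.

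Let $f\ge0$ on $[0,1]^I$, extend it to the torus as $f\circ F$, and put $g=G_{\epsilon/2}f$ with $\epsilon=\epsilon_k$. With $\tau_\epsilon$ acting coordinatewise,
$$\mathbb Ef(\theta^I_{k+1})=\mathbb E\,G_{\epsilon/2}g(\tau_\epsilon\theta_k^I+v)$$
for a random vector $v$ with $|v|\le\epsilon M$. Let $p,q$ be conjugate exponents. Hölder's inequality, applied to the Gaussian likelihood ratio, gives
$$
G_{\epsilon/2}g(z+v)\le e^{(p-1)\epsilon M^2/2}\big(G_{\epsilon/2}(g^q)(z)\big)^{1/q}.
$$
The function $G_{\epsilon/2}(g^q)\circ\tau_\epsilon$ is even in each coordinate. By Lemma 1, its integral over $[0,1]^I$ is $\|g\|_q^q$. A second use of Hölder's inequality yields
$$\mathbb Ef(\theta_{k+1}^I)\le e^{(p-1)\epsilon M^2/2}\|\rho_k\|_p\|g\|_q .$$
By Fact 1 and duality,
$$
\|\rho_{k+1}\|_{\tilde p}\le e^{(p-1)\epsilon_kM^2/2}\|\rho_k\|_p,\qquad \tilde p-1=e^{\pi^2\epsilon_k}(p-1).
$$
We let the exponent grow with time, as in the Rényi analysis of Vempala and Wibisono (2019). Iterate with $p_k-1=(p-1)e^{-\pi^2(t_n-t_k)}$. Since $\sum_{k<n}\epsilon_ke^{-\pi^2(t_n-t_k)}\le\pi^{-2}$,
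$$
\|\rho_n\|_p\le e^{(p-1)M^2/(2\pi^2)}\,\|\rho_1\|_\infty^{1-1/p_1}.
$$
The density $\rho_1$ is bounded, and $p_1\to1$ as $n\to\infty$. This proves the first claim. Optimizing $\mathbb P(\theta_n^I\in E)\le\|\rho_n\|_p|E|^{1-1/p}$ over $p$ gives (2). ∎

### B.2 Proof of Lemma 2

Here $J$ is any subset of the poles. For $f\in\mathcal D$, the function $wf'$ is a primitive of the integrable function $wAf$. Hence, near an endpoint $s$,
$$
|f'(x)|\le C|x-s|^{\beta_s}\quad(s\in J),\qquad |f'(x)|\le C|x-s|\quad(s\notin J). \tag{7}
$$
For functions on $\mathbb R$, define
$$\Lambda_s(f)=\int_{\mathbb R}\frac{f(s+v)-f(s)}{v^2}\,dv .$$
The identity $\sum_{m\in\mathbb Z}(x+2m)^{-2}=\frac{\pi^2}4\sin^{-2}\frac{\pi x}2$ and an integration by parts give
$$
\Lambda_s(f\circ F)=2\int_0^1k_sf'\,dx. \tag{8}
$$

*Maximum principle.* Let $f\in\mathcal D$ attain its maximum at $x$. If $x$ is interior, then $Af(x)\le0$. If $x\in J$, then (3) and (8) force $f$ to be constant. If $x$ is an endpoint outside $J$, then $wf'(y)=\int_x^ywAf$ rules out $Af(x)>0$.

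*Density.* Take a smooth function that is constant near both endpoints. Let $\chi$ be smooth and nonincreasing, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $\chi_s(x)=\chi(|x-s|/a)$, the integral $\int k_s\chi_s'$ has order $1/a$, while $\int k_{1-s}\chi_s'=O(a)$. Adding $O(a)$ multiples of $\chi_s$, $s\in J$, therefore enforces (3). So $\mathcal D$ is dense.

*Poisson equation.* Given $g\in C[0,1]$, we solve $Af=g-m$ by setting
$$wf'=c+\int_0^xw(g-m)$$
and choosing the constants $c,m$.

If $0\notin J$, then $c=0$, and the condition at $1$ says that $g-m$ integrates to zero against a positive weight. This weight is $w$ if $1\notin J$, and $w(y)\int_y^1|k_1|/w$ if $1\in J$. The case $1\notin J$ is symmetric.

If $J=\{0,1\}$, let $Q_s$ be the distribution function with density proportional to $|k_s|/w$. Subtracting the two conditions gives $\int(g-m)w(Q_0-Q_1)=0$, and either condition then determines $c$. Here $Q_0>Q_1$ on $(0,1)$, since $|k_1/k_0|$ is strictly increasing.

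In all cases $m=m(g)$ is the mean of $g$ under a probability density that is positive on $(0,1)$. Let $Hg\in\mathcal D$ be the solution vanishing at $0$. The operator $H$ is bounded from $C$ to $C^1$, and so is compact on $C$.

*Range.* Put $\widetilde Hg=Hg+m(g)$. For $\lambda>0$, the operator $(A-\lambda)\widetilde H$ is the identity plus a compact operator. If it annihilates $g$, the maximum principle gives $\widetilde Hg=0$. Evaluating at $0$ gives $m(g)=0$, and then $g=0$. By the Fredholm alternative, $A-\lambda$ is onto.

The Hille–Yosida theorem now gives the semigroup, which is conservative because $A1=0$. Finally, $\mathcal D_1\supset(1-A)^{-1}C^1[0,1]$, so $\mathcal D_1$ is a core. ∎

We record a consequence. In each coordinate,
$$
\Big|\mathbb E_x^0\int_0^Tg(X_t)dt-T\,m(g)\Big|\le2\|Hg\|_\infty. \tag{9}
$$
Let $g$ decrease to the indicator of $\{0,1\}$. Then $m(g)\to0$, and $(Hg)'\to0$ boundedly on $(0,1)$. Hence *$X$ spends zero time on the boundary*.

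### B.3 One-step expansion

We treat two settings together.

- For the box, $u=u_i$ is regarded as a function on $\mathbb R$. The exponent $\beta_s$, $s\in\mathbb Z$, is determined by the parity of $s$, and $S=\{s\in\mathbb Z:\beta_s\ne0\}$.
- For the line, $u=\beta_0\log|x|$ with $\beta_0\ne0$, and $S=\{0\}$.

Put $r(x)=\min(1,\operatorname{dist}(x,S))$ and $\tau_\epsilon(x)=x-\epsilon u'(x)$. In both settings $|u'|\le C/r$, $|u''|\le C/r^2$, and $u'(s+z)=\beta_s/z+O(1)$ for $s\in S$ and $|z|\le1/2$.

For $1<p<2$, let $\mathcal C_p$ be the class of bounded $f\in C^1(\mathbb R)$ such that $f''$ is locally Lipschitz off $S$ and $|f^{(k)}|\le Cr^{p-k}$ almost everywhere for $k=1,2,3$.

The next lemma applies the noise before the gradient step. In this order the long jumps average to a single term.

**Lemma 3 (one-step expansion).** Let $f\in\mathcal C_p$, let $\epsilon$ be small, and let $\epsilon/2\le\epsilon'\le2\epsilon$. Put $h=\sqrt\epsilon$, and let $\phi$ be the $\mathcal N(0,2\epsilon)$ density. Uniformly in $y\in\mathbb R$,
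$$
\begin{aligned}
\mathbb Ef\big(\tau_{\epsilon'}(y+\sqrt{2\epsilon}\,\eta)\big)-f(y)={}&(\epsilon f''-\epsilon'u'f')(y)\,\mathbf 1_{\{r(y)\ge h\}}\\
&+\epsilon'\sum_{s\in S}|\beta_s|\Lambda_s(f)\,\phi(y-s)+O\big(h^3(r(y)+h)^{p-3}\big).
\end{aligned}
$$

*Proof.* Write $\xi=\sqrt{2\epsilon}\,\eta$, $x=y+\xi$ and $\Gamma(x)=f(\tau_{\epsilon'}x)-f(x)$. Choose $c\ge1$ so that $|\epsilon'u'(x)|\le r(x)/2$ whenever $r(x)\ge ch$.

*The part of $\Gamma$ near $S$.* Let $x=s+z$ with $|z|<ch$, and put $v=-\epsilon'\beta_s/z$. Then $h\le C|v|$ and $|\tau_{\epsilon'}x-(s+v)|\le|z|+C\epsilon$. Between these two points $|f'|\le C\min(1,|v|^{p-1})$. The values of $f$ at them therefore differ by at most $C|z||v|^{p-1}+C\epsilon\le Ch^p$. Also $|f(x)-f(s)|\le Ch^p$. Hence
$$
\Gamma(x)=j(z)+O(h^p),\qquad j(z)=f(s-\epsilon'\beta_s/z)-f(s).
$$
We have $|j(z)|\le C\min(1,(\epsilon/|z|)^p)$. This bound and the substitution $z\mapsto v$ give
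$$
\int_{\mathbb R}j=\epsilon'|\beta_s|\Lambda_s(f),\qquad\int_{|z|\ge ch}|j|\le Ch^{p+1},\qquad\int_{|z|<ch}|zj|\le Ch^{p+2}.
$$
Put $e_s=e^{-(y-s)^2/(8\epsilon)}$. For $|z|<ch$,
$$\phi(y-s-z)\le Ce_s/h,\qquad |\phi(y-s-z)-\phi(y-s)|\le C|z|e_s/h^2 .$$
Therefore
$$
\mathbb E[\Gamma(x);\,|x-s|<ch]=\epsilon'|\beta_s|\Lambda_s(f)\phi(y-s)+O(h^pe_s).
$$
Moreover, $h^p\sum_se_s\le Ch^3(r(y)+h)^{p-3}$.

*The remaining terms.* Let $\Gamma_1=\Gamma\mathbf 1_{\{r\ge ch\}}$. Then $|\Gamma_1|\le Ch^p$, and
$$\Gamma_1=-\epsilon'u'f'+O(\epsilon^2r^{p-4})\quad\text{on }\{r\ge ch\}.$$
If $r(y)<2ch$, then $\mathbb E|f(x)-f(y)|$, $\mathbb E|\Gamma_1(x)|$ and the first term in the lemma are all $O(h^p)$, which suffices.

Suppose $r=r(y)\ge2ch$. Then
$$f(x)-f(y)-f'(y)\xi-\tfrac12f''(y)\xi^2=O(|\xi|^3r^{p-3}).$$
For $|\xi|\le r/2$ this is Taylor's theorem. For $|\xi|>r/2$ it holds term by term, using $|f(x)-f(y)|\le C|\xi|^p$.

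Finally, $\Gamma_1(x)+\epsilon'(u'f')(y)$ is $O(\epsilon|\xi|r^{p-3}+\epsilon^2r^{p-4})$ on $\{|\xi|\le r/2\}$. It is $O(h^p)$ on the complement, which has probability at most $2e^{-r^2/(16\epsilon)}$. Taking expectations completes the proof. ∎

### B.4 Approximation of the generator

The *reference chain* is one coordinate of (1) or (5) with $V=0$ and $\delta_n=0$. We use the following conventions.

- In the mirrored case (1), $J$ is the set of poles, $Y_n=\tau_{\epsilon_n}\theta_n$ and $\zeta_n=F(Y_n)$.
- In the clipped case (5), $J=\emptyset$ and $\zeta_n=\theta_n$.

In both cases $\zeta_n$ is $\mathcal F_n$-measurable, and
$$
\max_{t_n\le T}|\theta_{n+1}-\zeta_n|\to0\quad\text{in probability as }\Delta\to0. \tag{10}
$$

**Lemma 4 (generator approximation).** For $f\in\mathcal D_1$ and $T>0$, uniformly in $\theta_0$,
$$
\sum_{t_n\le T}\mathbb E\Big|\mathbb E[f(\zeta_{n+1})-f(\zeta_n)\mid\mathcal F_n]-\epsilon_nAf(\zeta_n)\Big|\to0\quad\text{as }\Delta\to0 .
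$$

*Proof in the mirrored case.* Put $h_n=\sqrt{\epsilon_n}$, $R_n=r(Y_n)+h_n$ and
$$\Phi_{n,s}=\frac{\epsilon_{n+1}}{\epsilon_n}|\beta_s|\sum_{s'\in s+2\mathbb Z}\phi_n(Y_n-s'),$$
where $\phi_n$ is the $\mathcal N(0,2\epsilon_n)$ density. Sums over $s$ now run over $S\cap\{0,1\}$.

The map $\tau_\epsilon$ is odd and commutes with translation by $2$. For even $2$-periodic $f\in\mathcal C_p$, Lemma 3 therefore gives
$$
\frac{\mathbb E[f(Y_{n+1})-f(Y_n)\mid\mathcal F_n]}{\epsilon_n}=Af(Y_n)\mathbf 1_{\{r(Y_n)\ge h_n\}}+\sum_s\Lambda_s(f)\Phi_{n,s}+O\Big(\Big(\Delta+\frac{h_n}{R_n}\Big)R_n^{p-2}\Big). \tag{11}
$$
Call $p\in(1,2)$ *admissible* if $p<1+\beta_s$ at every pole.

*Step 1: an occupation bound.* For admissible $p$, choose an even periodic $f_*$ that is smooth off $S$ and equals $-\operatorname{sgn}(\beta_s)|x-s|^p$ near each $s\in S$. Near $s$,
$$Af_*=p\,|p-1-\beta_s|\,r^{p-2}+O(1).$$
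Thus $Af_*\ge cr^{p-2}-C$ off $S$. By adding a large nonnegative smooth function that vanishes near $S$, we also arrange that $\Lambda_s(f_*)\ge1$.

Apply (11) to $f_*$. Where $r(Y_n)\ge Kh_n$, with $K$ large and $\Delta$ small, the term $cr^{p-2}$ absorbs the error. Where $r(Y_n)<Kh_n$, we have $\sum_s\Phi_{n,s}\ge c_K/h_n$. This dominates $R_n^{p-2}\le h_n^{p-2}$, because $p>1$. So for small $\Delta$ the right side of (11) is at least $c'(R_n^{p-2}+\sum_s\Phi_{n,s})-C$. Since $f_*$ is bounded, summation gives
$$
\sum_{t_n\le T}\epsilon_n\,\mathbb E\Big[R_n^{p-2}+\sum_s\Phi_{n,s}\Big]\le C_p(1+T). \tag{12}
$$

For $1<p'<p$ we have $h_nR_n^{p-3}\le h_n^{p-p'}R_n^{p'-2}$. Applying (12) with $p$ and $p'$ shows that the error in (11) is *negligible*, meaning that $\sum_{t_n\le T}\epsilon_n\mathbb E|\cdot|\to0$. The indicator of $\{r(Y_n)<h_n\}$ is negligible by (12) as well.

*Step 2: jumps disappear where $\alpha_s>1$.* Let $\beta_s<0$ and $z=\operatorname{dist}(x,s+2\mathbb Z)$. For $0<a<1$ put
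$$g_a(x)=\big(\sqrt{z^2+a^2}-a\big)\chi(2z),$$
with $\chi$ as in B.2. Then $g_a\in\mathcal C_p$ and $0\le g_a\le1$. Near $s$, the function $g_a$ is convex and the singular drift points away from $s$. Hence $Ag_a\ge-C$ uniformly in $a$. Also $\Lambda_{1-s}(g_a)\ge0$. Summing (11) gives
$$
\Lambda_s(g_a)\,\limsup_{\Delta\to0}\sum_{t_n\le T}\epsilon_n\mathbb E\Phi_{n,s}\le1+CT .
$$
As $a\to0$, $\Lambda_s(g_a)\to\infty$ by monotone convergence. Thus $\Phi_{n,s}$ is negligible.

*Step 3: conclusion.* Let $f\in\mathcal D_1$. By (7) and $f''=Af+u'f'$, the extension $f\circ F$ belongs to $\mathcal C_p$ for admissible $p$. At each pole, $\Lambda_s(f\circ F)=0$ by (3) and (8). By Steps 1 and 2, the right side of (11) differs from $Af(\zeta_n)$ by negligible terms. ∎

*Proof in the clipped case.* Let $A_\epsilon f(x)$ be the expected one-step increment of $f$ from $x$, divided by $\epsilon$. Put $b=[\epsilon u'(x)]_{\sqrt\epsilon}$. For $f\in\mathcal D$, (7) shows that $u'f'$ is bounded and that $f\circ F$ has a Lipschitz derivative. Hence
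$$\epsilon A_\epsilon f(x)=-bf'(x)+O(b^2+\epsilon)=O(\epsilon).$$
Moreover, $A_\epsilon f\to Af$ uniformly on compact subsets of $(0,1)$. It therefore suffices to show that every weak limit $\nu$ of $\sum_{t_n\le T}\epsilon_n\operatorname{law}(\operatorname{dist}(\theta_n,\mathbb Z))$ satisfies $\nu(\{0\})=0$.

Let $g$ be smooth, equal to $z^2$ on $[0,2]$ and constant on $[3,\infty)$. For small $a$ put $g_a(x)=a^2g(\operatorname{dist}(x,\mathbb Z)/a)$. For $x\le a$, as $\epsilon\to0$,
$$
A_\epsilon g_a(x)\ge2-2xb/\epsilon-o(1)\ge2\big(1-\max(\beta_0,0)\big)-Ca-o(1).
$$
This exceeds a fixed $c>0$, because $\beta_0<1$. The same holds near $1$. Elsewhere,
$$A_\epsilon g_a\ge-C\mathbf 1_{\{\operatorname{dist}(x,\mathbb Z)\le3a\}}-o(1),$$
with $C$ independent of $a$. Summing and passing to the limit gives $c\,\nu(\{0\})\le C\nu([a,3a])+Ca^2$. The right side tends to zero with $a$. ∎

### B.5 The driving noise

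For $t_n\le t<t_{n+1}$, put $X^\Delta_t=\zeta_n$ and $W^\Delta_t=\sum_{k<n}\sqrt{\epsilon_k}\,\eta_k$.

**Lemma 5 (joint convergence).** Suppose that the initial points are deterministic, $\Delta\to0$ and $\zeta_0\to x\in[0,1]$. Then $(X^\Delta,W^\Delta)$ converges in law to $(X,W)$. Here $X$ has law $\mathbb P_x^0$, and $W$ is a Brownian motion that is an additive functional of $X$. While $X\in(0,1)$, we have $dX=-u'(X)dt+\sqrt2\,dW$.

*Proof.* Lemma 4 and Fact 2 give the convergence of $X^\Delta$. The pair is therefore tight. In any limit, $W$ is a Brownian motion for the joint filtration.

Steps taken from a compact subset of $(0,1)$ are uniformly small and involve no folding, with probability tending to one. So $X$ can jump only from an endpoint. Summing the updates gives the stated equation on every time interval during which $X$ stays away from the endpoints.

Let $O_a$ be the union of the successive stochastic intervals from an entrance of $X$ into $[2a,1-2a]$ to its next exit from $(a,1-a)$. The equation expresses $\int\mathbf 1_{O_a}dW$ as a functional of $X$. These integrals converge to $W$ in $L^2$ as $a\to0$, because $X$ spends zero time on the boundary. The joint law is thus unique. The same construction started at time $t$ shows additivity. ∎

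Every $x\in[0,1]$ occurs in the lemma, by letting $\theta_0\to x$ slowly enough. The lemma extends to $d$ independent coordinates, since their limits almost surely have no common jump times.

For $f\in\mathcal D$ in coordinate $i$, let $M^f=f(X^i)-\int Af(X^i)dt$. Itô's formula on $O_a$, the Kunita–Watanabe inequality off $O_a$, and independence of the coordinates give
$$
d\langle M^f,W^j\rangle=\sqrt2\,\mathbf 1_{\{i=j\}}f'(X^i)\,dt. \tag{13}
$$

### B.6 Proof of Theorem 2

*Ergodicity.* This part also covers the choice $J=\emptyset$. Put $K=[1/4,3/4]$, and apply (9) to a nonzero continuous $g$ with $0\le g\le\mathbf 1_K$. For large $T_0$, each coordinate hits $K$ before $T_0$ with probability at least $1/T_0$, from every starting point.

The diffusion killed outside $(1/8,7/8)$ has a continuous positive transition density. By the strong Markov property and independence,
$$\mathbb P^0_x(X_{T_0+1}\in E)\ge c\,|E\cap K^d|.$$
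All positive and negative moments of $Z_{T_0+1}$ are bounded uniformly in $x$. The Cauchy–Schwarz inequality then gives $\mathbb P_x(X_{T_0+1}\in E)\ge c'|E\cap K^d|^2$.

Either $E$ or its complement contains half the volume of $K^d$. Hence the laws of $X_{T_0+1}$ from any two starting points are within $1-c''$ in total variation. Dobrushin's contraction gives a unique $\mu$ and exponential convergence. Since $X$ spends zero time on the boundary, $\mu$ does not charge it.

*Part 1.* We prove that $\mu=\pi_\theta$ whenever $J=\emptyset$ in every coordinate. In this case $A$ is symmetric in $L^2(w)$, so $X$ is reversible under $\mathbb P^0$ for $\mathbf w=\prod_ie^{-u_i}$. Also $\mathcal D$ is an algebra, and $A(f^2)-2fAf=2f'^2$. Thus $d\langle M^f\rangle=2f'^2dt$. With (13), this gives $dM^f=\sqrt2f'dW^i$.

First let $V$ be a finite sum of products of functions from the domains $\mathcal D$, and let $L_0$ be the sum of the coordinate generators. By Itô's formula,
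$$
e^{-V(X_0)}Z_t=\exp\Big(-\frac{V(X_0)+V(X_t)}2+\int_0^t\Big(\frac12L_0V-\frac14|\nabla V|^2\Big)(X_s)\,ds\Big).
$$
This expression is invariant under time reversal. Consequently,
$$
\mathbb E^0_{\mathbf w}\big[e^{-V(X_0)}Z_t\,g(X_t)\big]=\mathbb E^0_{\mathbf w}\big[e^{-V(X_0)}Z_t\,g(X_0)\big]=\int g\,e^{-V}\mathbf w ,
$$
so $\pi_\theta$ is stationary.

A general $V\in C^1$ is a uniform limit of such sums, with gradients converging boundedly in the open box. To obtain them, approximate $V$ by polynomials and compose with coordinate maps that are constant near the endpoints. The densities $Z_t$ then converge in $L^1$, and the identity persists.

*Parts 2 and 3.* Fix a coordinate with a pole, and let $\rho$ be its marginal under $\mu$. By (12) and Fatou's lemma, $\mathbb E_x^0\int_0^1r(X_t^i)^{-q}dt\le C_q$ for every $q<1$. Hölder's inequality transfers this family of bounds to $\mathbb P_x$. Hence
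$$
\int r^{-q}\,d\rho<\infty\qquad\text{for every }q<1. \tag{14}
$$

Put $v(x)=\mathbb E_\mu[\partial_iV\mid\theta^i=x]$, which is bounded. By (13), Girsanov's theorem and stationarity,
$$\int(Af-vf')\,d\rho=0\qquad(f\in\mathcal D).$$
We may take for $f'$ any function in $C_c^\infty(0,1)$ that is orthogonal to $k_s$ for all $s\in J$. So there are constants $c_s$ such that, as distributions on $(0,1)$,
$$
\rho'+(u'+v)\rho=\sum_{s\in J}c_sk_s .
$$
It follows that $\rho$ has a locally Lipschitz density. With $\bar w(x)=w(x)\exp(-\int_0^xv)$, the equation reads
$$(\rho/\bar w)'=\sum_{s\in J}c_sk_s/\bar w .$$

Near a pole $s$ we have $\bar w\sim C|x-s|^{-\beta_s}$. The right side is integrable there, so $\rho/\bar w$ has a limit at $s$. That limit is zero, since otherwise (14) would fail for $q=\alpha_s$. Therefore, for each pole $s$,
$$
\rho(x)=\bar w(x)\int_s^x\sum_{s'\in J}\frac{c_{s'}k_{s'}}{\bar w}\,dy,\qquad\lim_{x\to s}\rho(x)=\frac{c_s}{\beta_s}.
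$$

With one pole, $c_s>0$ because $\rho$ is a probability density. With two poles, $\int_0^1(c_0k_0+c_1k_1)/\bar w=0$ and $k_0>0>k_1$. So $c_0$ and $c_1$ have the same sign, and again both are positive. The marginal of $\pi_\theta$ is unbounded at $s$, which proves part 2. For $d=1$ we have $\bar w\propto\pi_\theta$, which gives (4). ∎

### B.7 Proof of Theorems 3 and 4

*Step 1: removing the gradient error.* We use a Gaussian mixture comparison; see Ni et al. (2026, Proposition 2.5) for bounded errors. The path is a function of $\theta_0$ and of the vectors $\eta_n-\sqrt{\epsilon_n/2}\,\delta_n$. Replace these vectors by $\eta_n+v_n$, where
$$v_n=-\sqrt{\epsilon_n/2}\,\delta_n\mathbf 1_{\{|\delta_n|\le\epsilon_n^{-1/2}\}}.$$
Up to time $T$, this changes the sequence with probability at most $C\sum_{t_n\le T}\epsilon_n^{l/2}$, which tends to zero.

Conditionally on $\mathcal F_n$, we have $|v_n|\le1$, $|\mathbb Ev_n|\le C\epsilon_n$ and $\mathbb E|v_n|^2\le C\epsilon_n$. With $v_n'$ a conditionally independent copy,
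$$
\chi^2\big(\operatorname{law}(\eta_n+v_n)\,\big\|\,\mathcal N(0,I)\big)=\mathbb Ee^{v_n\cdot v_n'}-1\le|\mathbb Ev_n|^2+(\mathbb E|v_n|^2)^2\le C\epsilon_n^2 .
$$
By convexity and the chain rule, the relative entropy of the whole sequence is at most $C(T+1)\Delta$. By Pinsker's inequality, the path law is within $o(1)$ in total variation of the exact-gradient path law. This holds uniformly over time windows of bounded length and over their initial states. We may thus take $\delta_n=0$.

*Step 2: adding $V$.* Up to time $T$, the exact-gradient chain has density
$$
Z^\Delta=\exp\Big(-\sum_{t_n\le T}\sqrt{\epsilon_n/2}\,\nabla V(\theta_n)\cdot\eta_n-\frac14\sum_{t_n\le T}\epsilon_n|\nabla V(\theta_n)|^2\Big)
$$
with respect to $d$ independent reference chains. These densities are bounded in $L^2$.

Suppose $\zeta_0\to x$. In the first sum, replace $\nabla V(\theta_n)$ by $\nabla V(X^\Delta_{a\lfloor t_n/a\rfloor})$. For fixed $a$, the modified exponent converges jointly with $X^\Delta$, by Lemma 5 and (10). The mean square error of the replacement tends to
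$$\frac12\,\mathbb E_x^0\int_0^T\big|\nabla V(X_t)-\nabla V(X_{a\lfloor t/a\rfloor})\big|^2dt,$$
which vanishes as $a\to0$. Hence $(\widetilde\theta,Z^\Delta)$ converges in law to $(X,Z_T)$. Uniform integrability gives convergence to $\mathbb P_x$ whenever $\zeta_0\to x\in[0,1]^d$. This includes part 1.

*Step 3: total variation.* Let $K_b=[b,1-b]^d$, and let $\mathcal N_a=\mathcal N(0,2aI)$. Until it leaves $K_{b/2}$, an unfolded chain with drift $-\nabla U\,\mathbf 1_{K_{b/2}}$ agrees with ours, for small $\Delta$. This drift is bounded. Over a time $a\le1$, Pinsker's inequality puts its path law within $C_b\sqrt a$ of that of a Gaussian random walk. Started in $K_b$, that walk leaves $K_{b/2}$ with probability at most $C_ba$. Therefore, if $t_N-t_k=a$,
$$
\mathrm{TV}\big(\operatorname{law}\theta_N,\ (\operatorname{law}\theta_k)*\mathcal N_a\big)\le\mathbb P(\theta_k\notin K_b)+C_b\sqrt a . \tag{15}
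$$
The same argument for the stationary limit process gives
$$\mathrm{TV}(\mu,\mu*\mathcal N_a)\le\mu(K_b^c)+C_b\sqrt a .$$

Choose $T>1$ such that $\sup_x\mathrm{TV}(\mathbb P_x(X_t\in\cdot),\mu)\le\gamma/4$ for $t\ge T-1$. Condition on the state at the last grid time that precedes $t_n$ by at least $T$. It then suffices to treat deterministic initial points and $t_N\in[T,T+\Delta]$.

Take any sequence of such runs with $\Delta\to0$, and pass to a subsequence along which $\zeta_0\to x$. Choose $k$ with $t_N-t_k\to a\in(0,1)$. By Step 2, $\theta_k$ converges in law to $X_{T-a}$. The corresponding Gaussian convolutions converge in total variation. By (15),
$$
\limsup\mathrm{TV}(\operatorname{law}\theta_N,\mu)\le\gamma/2+2\mu\big((\operatorname{int}K_b)^c\big)+2C_b\sqrt a .
$$
Letting $a\to0$ and then $b\to0$ proves part 2. The claim for a vanishing schedule follows by applying part 2 to its tails.

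All three steps apply to (5). In that case $J=\emptyset$, and $\mu=\pi_\theta$ by B.6. ∎

### B.8 Proof of Theorem 5

Put $\beta=1-\alpha$.

*Case (a).* Let $f_L(x)=\min(|x|,L)$ with $L\ge2$. The negative part of $f_L(\theta_{n+1})-f_L(\theta_n)$ is at most $1$ if $|\theta_n|\le1$. Otherwise it is at most $\epsilon(|\beta|+2M)+\sqrt{2\epsilon}|\eta_n|$. Its expectation is thus at most a constant $C$ independent of $L$.

If $1/b\le|\theta_n|\le b$, then $\theta_{n+1}$ has conditional density at least $c_b>0$ on $(0,1)$. Since $\kappa>0$, there is $z_0\in(0,1)$ with the following property. Given $\theta_{n+1}=z\in(0,z_0)$, we have $|\theta_{n+2}|\ge\epsilon|\beta|/(2z)\ge2$ with probability at least $1/2$. So on $\{1/b\le|\theta_n|\le b\}$, the positive part of $f_L(\theta_{n+2})-f_L(\theta_{n+1})$ has conditional expectation at least
$$
a_L=\frac{c_b}2\int_0^{z_0}\Big(\min\Big(\frac{\epsilon|\beta|}{2z},L\Big)-1\Big)dz .
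$$
Summing the increments gives
$$a_L\sum_{n<N}\mathbb P(1/b\le|\theta_n|\le b)\le L+CN .$$
Since $a_L\to\infty$ as $L\to\infty$, the averages of these probabilities tend to zero. Finally, $\mathbb P(|\theta_n|<1/b)\le C/b$ for $n\ge1$, and $b$ can be taken arbitrarily large.

*Case (b).* Use the line setting of B.3, with $1<p<1+\min(\beta,\kappa)$. Put
$$Y_n=\theta_n-\epsilon_n(\beta/\theta_n+B_n),\qquad R_n=r(Y_n)+h_n,\qquad\Phi_n=\frac{\epsilon_{n+1}}{\epsilon_n}\beta\,\phi_n(Y_n).$$
Let $f\in\mathcal C_p$ be even. Condition on $(\mathcal F_n,B_n)$, and write $y=Y_n$ and $x=y+\sqrt{2\epsilon_n}\eta_n$. Then
$$f(Y_{n+1})=f(\tau_{\epsilon_{n+1}}x\pm\epsilon_{n+1}B_{n+1}).$$

The expected effect of the term $\epsilon_{n+1}B_{n+1}$, divided by $\epsilon_n$, satisfies two bounds.

- It is at most $C\,\mathbb E(1+|x|^{\kappa-1})\le CR_n^{\kappa-1}$ for all $y$, since $f$ is Lipschitz.
- For each $a>0$, it is at most $M(1+|y|^{\kappa-1})|f'(y)|+o(1)$ uniformly on $|y|\ge a$, since $f'$ is bounded and uniformly continuous.

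Put $\widetilde Af=Af-M(1+|y|^{\kappa-1})|f'|$. Because $\kappa-1>p-2$, these bounds and Lemma 3 give, as $n\to\infty$,
$$
\frac{\mathbb E[f(Y_{n+1})-f(Y_n)\mid\mathcal F_n,B_n]}{\epsilon_n}\ge\widetilde Af(Y_n)\mathbf 1_{\{|Y_n|\ge h_n\}}+\Lambda_0(f)\Phi_n-\Big(o(1)+\frac{Ch_n}{R_n}\Big)R_n^{p-2}. \tag{16}
$$
Below, an *average* means $t_N^{-1}\sum_{n<N}\epsilon_n\mathbb E[\,\cdot\,]$ as $N\to\infty$. The left side of (16) has vanishing average, because $f$ is bounded. We use three test functions.

First take $f_*$ as in Step 1 of B.4, now constant outside $[-1,1]$. It still satisfies $\widetilde Af_*\ge cr^{p-2}-C$. The argument of that step shows that $R_n^{p-2}+\Phi_n$ has bounded averages for each allowed $p$. As there, the last term of (16) and the indicator of $\{|Y_n|<h_n\}$ have vanishing averages.

Next take a smooth even $g_L$ that vanishes on $[-1,1]$. On $\mathbb R_+$, choose $0\le g_L'\le1$, with $g_L'=1$ on $[2,L]$, $g_L'=0$ beyond $L+1$, and $g_L''$ bounded uniformly in $L$. Then $\widetilde Ag_L\ge-C$ uniformly in $L$, while $\Lambda_0(g_L)\to\infty$. By (16), the average of $\Phi_n$ tends to zero.

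Finally, take the even function $f\in\mathcal C_p$ with $f(0)=0$ and
$$f'(y)=-y^{p-1}\exp\big(-M(y+y^\kappa/\kappa)\big),\qquad y>0 .$$
Direct differentiation gives
$$\widetilde Af(y)=(1+\beta-p)\,|f'(y)|/|y| .$$
This is positive, and bounded away from zero on $0<|y|\le b+1$. By (16), the average of $\mathbf 1_{\{|Y_n|\le b+1\}}$ tends to zero. Since $|\theta_{n+1}|-|Y_n|\to0$ in probability and $\epsilon_{n+1}/\epsilon_n\to1$, the theorem follows. ∎
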